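# On the Sample Complexity of Learning the Operator in Blind Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blind inverse problem, the signal and the forward operator each have a Linear Minimum Mean Square Estimator (LMMSE). Buskulic, Calatroni, Rosasco and Villa derived both, and showed that the signal LMMSE can be learned from $N$ signal–observation pairs with error $O(1/N)$, without knowing the structure of the operator. We determine how far this guarantee extends to the operator LMMSE. For every Gaussian operator, the local minimax excess risk has exact order $N^{-q}$ for a rational $q\in[0,1]$. A single learner attains this rate, and every rational number in $[0,1]$ occurs. Operators with shared singular vectors have $q=1$, operators with invertible covariance have $q=0$, and periodic convolutions have $q\in\{0,\frac12,1\}$. For causal deconvolution of signals of length $n$, the generic exponent is $q=1/n$. There the operator LMMSE is identifiable, but guaranteeing accuracy $\tau$ takes of order $\tau^{-n}$ pairs, against $\tau^{-1}$ for the signal. Among all $m\times n$ operators, the smallest positive exponent is $2^{-\Theta(mn)}$.

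## 1 Introduction

The response of a microscope, a telescope or a communication channel may change from one acquisition to the next. This leads to the blind inverse problem

$$y=Ax+\varepsilon, \tag{1}$$

where the signal $x\in\mathbb R^n$, the operator $A\in\mathbb R^{m\times n}$ and the noise $\varepsilon$ are random, and only $y$ is observed. Estimating $x$ reconstructs the object, while estimating $A$ calibrates the device.

Learning is best understood for linear estimators. When $A$ is deterministic, sample bounds were obtained by Holler [3] and by Alberti et al. [4]. For random $A$, Buskulic, Calatroni, Rosasco and Villa [1] gave closed forms for the LMMSE of the signal, of the operator, and of both jointly. For bounded data, they also proved an $O(1/N)$ sampling bound for the signal estimator learned from pairs $(x_k,y_k)$. They give no sampling bound for the operator. The follow-up [2] studies the empirical kernel estimator in simulations, where the kernels are available, and leaves its convergence theory open.

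In the data model of [1], the operators $A_k$ are never seen. This is harmless for the signal, whose LMMSE is a regression of $x$ on $y$. For the operator, the response variable of the regression is missing.

The closest results come from econometrics, where (1) is a regression with random coefficients [5]. Masten [6] showed that the joint law of the coefficients need not be identifiable when several equations share their regressors. For a single equation with a binary regressor, Hermann and Holzmann [7] used positive semidefiniteness to bound, and sometimes identify, variances. Positivity plays a similar role in quantum tomography [8]. We are not aware of earlier rates for learning the operator LMMSE from pairs.

Several of our tools are classical. Reading a minimax rate from a modulus of continuity is due to Donoho and Liu [9], and slow local rates at singular parameters are familiar from finite mixtures [10]. We use Sturm's error bound for linear matrix inequalities [11] and adapt his repeated-squaring example. Building rational powers from geometric means is standard in conic optimization [13]. In our setting the unobserved directions cannot be chosen freely: model (1) forces them to be the $2\times2$ minors. The main work is to find which moduli these minors produce.

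**Contributions.** We characterize the rates at which the operator LMMSE can be learned from pairs.

(i) We prove matching upper and lower bounds of order $N^{-q}$ for every Gaussian operator.

(ii) We compute $q$ for shared singular vectors, invertible covariances, periodic convolutions and causal convolutions.

(iii) We show that the possible exponents are exactly $\mathbb Q\cap[0,1]$, and that the smallest positive one in dimension $m\times n$ is $2^{-\Theta(mn)}$.

### 1.1 Notations

Norms are Euclidean or Frobenius. We write $\theta_z$ for means and $C_{zw}$ for covariances. We set $\theta=\theta_x$, $\Theta=\mathbb EA$ and $S=\mathbb E[xx^\top]$.

The vector $a$ stacks the rows of $A$, and $G=C_{aa}$ has entries $G_{ij,kl}=\operatorname{Cov}(A_{ij},A_{kl})$. A symmetric $mn\times mn$ matrix $H$ is viewed as a bilinear form $H[X,Y]$ on $\mathbb R^{m\times n}$, with $H[X]=H[X,X]$. We define

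$$(TH)_{ij,k}=\sum_l H_{ij,kl}\,\theta_l,\qquad \Phi_H(M)_{ik}=\sum_{j,l}H_{ij,kl}M_{jl}.$$

The matrix units are $E_{ij}$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the problem, including its dimensions, but not on $N$ or $\delta$. Rates are stated for large $N$ and small $\delta$.

## 2 LMMSE for the operator

### General assumptions

We take $m,n\ge2$ and assume the following.

- **(H-1)** $A$, $x$ and $\varepsilon$ are independent.
- **(H-2)** $a\sim\mathcal N(\theta_a,G)$ with $G$ possibly singular, and $\varepsilon\sim\mathcal N(0,\beta I)$ with $\beta>0$.
- **(H-3)** $x$ has a density, moments of all orders, and mean $\theta\ne0$.

The condition $\theta\neq0$ only excludes the case in which the operator LMMSE is constant.

### 2.1 LMMSE to recover $A$

In our notation, the estimator of [1] is $f_G(y)=\theta_a+L_G(y-\theta_y)$, where

$$L_G=(TG)\,C_{yy}^{-1},\qquad C_{yy}=\Theta C_{xx}\Theta^\top+\Phi_G(S)+\beta I. \tag{2}$$

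An affine estimator $f$ with linear part $L$ has excess risk

$$\mathcal E_G(f)=\mathbb E\|f(y)-a\|^2-\mathbb E\|f_G(y)-a\|^2=\mathbb E\|f(y)-f_G(y)\|^2\ \ge\ \beta\|L-L_G\|^2. \tag{3}$$

### 2.2 What the pairs reveal

Consider the orthogonal projection on symmetric matrices given by

$$(\Pi H)_{ij,kl}=\tfrac12\,(H_{ij,kl}+H_{il,kj}).$$

Its kernel $\mathcal K$ consists of the $K$ for which $K_{ij,kl}$ is antisymmetric in $(i,k)$ and in $(j,l)$. These are the quadratic forms that vanish on all rank-one matrices. Each is a combination of the minors $X_{ij}X_{kl}-X_{il}X_{kj}$, with coefficients $2K_{ij,kl}$. A minor has nonzero image under $T$ exactly when $(\theta_j,\theta_l)\ne(0,0)$.

**Lemma 2.1.** *The law of $(x,y)$ depends on $G$ only through $\Pi G$. Conversely, let $\mu$ collect the moments of $(x,y)$ of degree at most four. Then*

$$(\theta,\theta_y,\theta_a,C_{yy}^{-1},\Pi G)=\psi(\mu),$$

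*where $\psi$ is a rational map that depends only on $m,n$ and is smooth near $\mu$.*

*Proof.* Given $x$, we have $y\sim\mathcal N(\Theta x,\Phi_G(xx^\top)+\beta I)$, and $\Phi_G=\Phi_{\Pi G}$ on symmetric matrices. This proves the first claim.

Regressing $y$ on $x$ gives $\Theta$. Regressing each $y_iy_k$ on $1$ and the monomials $x_jx_l$, $j\le l$, gives $\Pi(G+\theta_a\theta_a^\top)$. Both Gram matrices are invertible because $x$ has a density, and $C_{yy}\succeq\beta I$. ∎

The signal LMMSE is a smooth function of $\mu$. The operator LMMSE needs $TG$, so it involves the component of $G$ in $\mathcal K$. The data constrain that component only through the requirement $G\succeq0$.

## 3 Empirical reconstruction of $A$

A *learner* maps $N$ independent pairs from (1) to an affine estimator $\hat f$. At one fixed problem a learner could simply guess the answer, so we measure its risk over statistically close problems. Let

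$$\mathcal F(\delta)=\{G'\succeq0:\ \|\Pi(G'-G)\|\le\delta\},\qquad R_N=\inf_{\hat f}\ \sup_{G'\in\mathcal F(N^{-1/2})}\mathbb E_{G'}\,\mathcal E_{G'}(\hat f).$$

The quantities $\Theta$, $\beta$ and the law of $x$ are held fixed, so the lower bounds apply even if they are known. The training sets of these problems are within bounded Kullback–Leibler divergence of each other (Section 4.1).

Our learner uses none of this knowledge. From the empirical moments $\hat\mu$ it computes $(\hat\theta,\hat\theta_y,\hat\theta_a,\hat C_{yy}^{-1},\hat H)=\psi(\hat\mu)$ and returns

$$\hat f(y)=\hat\theta_a+\hat G\,(I_m\otimes\hat\theta)\,\hat C_{yy}^{-1}(y-\hat\theta_y),\qquad \hat G\in\operatorname*{argmin}_{G'\succeq0}\|\Pi G'-\hat H\|. \tag{4}$$

We take the minimizer of least norm. If $\hat f$ is undefined, or has a coefficient larger than $\sqrt N$ in absolute value, it is replaced by $0$.

**Theorem 3.1.** *Under (H-1)–(H-3), there is a rational $q\in[0,1]$, depending only on $G$ and $\theta$, such that*

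$$R_N\asymp N^{-q}.$$

*The learner (4) attains this rate for every problem. Every rational number in $[0,1]$ is the exponent of some problem.*

*Proof.* Combine Theorems 3.2 and 3.5. ∎

When $q>0$, accuracy $\tau$ thus requires of order $\tau^{-1/q}$ pairs. The joint LMMSE has the same exponent, because its excess risk is the sum of a signal term of order $O(1/N)$ and the operator term.

The exponent does not depend on $\Theta$, $C_{xx}$ or $\beta$. Hence it cannot be improved by good conditioning, low noise, or the source condition $C_{xx}=\mathbb E[A^\top A]^\alpha$ of [1].

### 3.1 Sampling bounds

The rate is governed by the modulus

$$\omega(\delta)=\max_{G'\in\mathcal F(\delta)}\|T(G'-G)\|.$$

**Theorem 3.2.** *There is a rational $q\in[0,1]$ such that $\omega(\delta)\asymp\delta^q$. Moreover:*

*(a) $q>0$ if and only if the law of the pairs determines $f_G$.*

*(b) $R_N\asymp N^{-q}$, and (4) attains the upper bound.*

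*(c) Suppose a learner also reports a bound $\hat r$ such that $\mathbb P_{G'}(\mathcal E_{G'}(\hat f)\le\hat r)\ge0.9$ for all $G'\in\mathcal F(N^{-1/2})$. Then $\mathbb P_G(\hat r\ge cN^{-q})\ge0.3$, with $c>0$ independent of the learner.*

*Proof.* See Section 4.1. ∎

Part (c) concerns data drawn from $G$ itself. Even a learner that happens to be accurate there cannot certify a faster rate.

### 3.2 Exponents of standard models

We begin with causal convolution, $(Ax)_i=\sum_{j=0}^ih_{i-j}x_j$ for $0\le i<n$. It describes a random time-invariant filter that starts at rest and is observed for $n$ steps.

**Theorem 3.3 (Causal deconvolution).** *Let $h\in\mathbb R^n$ be Gaussian with invertible covariance. Let $r\in\{0,\dots,n-1\}$ be the first index with $\theta_r\neq0$. Then*

$$q=\frac{\max(2,r+1)}{2n}.$$

*In particular, $q=1/n$ whenever $\theta_0\ne0$.*

*Proof.* See Section 4.2. ∎

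For periodic convolution and $0<s<n/2$, let $F_s\subset\mathbb R^n$ be the plane spanned by the sine and cosine of frequency $s$. Call $s$ *free* if $F_s$ lies in the range of the kernel covariance $C_{hh}$.

**Theorem 3.4.**

*(a) If $G$ is invertible, then $q=0$.*

*(b) If $A=UDV$ with $U,V$ fixed orthogonal matrices and $D$ random and diagonal, then $q=1$.*

*(c) For periodic convolution, $q=1$ if no frequency is free, and $q=0$ if $\theta\not\perp F_s$ for some free $s$. In all other cases $q=\frac12$.*

*Proof.* See Section 4.3. ∎

Part (a) is a form of the non-identifiability in [6]. Its hypothesis is the one under which [1, Lemma 2.2] writes the operator LMMSE as a Tikhonov solution. Part (b) extends the $1/N$ rate to the operator under the shared singular vector assumption (A-4) of [1].

Periodic convolutions are in general diagonal only over $\mathbb C$, and part (c) shows that this matters. For $n\ge3$ and invertible $C_{hh}$, a constant mean signal gives $q=\frac12$, while a mean in some $F_s$ gives $q=0$. If one entry of $h$ is deterministic, as for a kernel of short support, then no frequency is free and $q=1$.

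### 3.3 The range of exponents

**Theorem 3.5.**

*(a) Every rational $q\in[0,1]$ occurs.*

*(b) Let $\ell=1+2\lfloor\frac{m-2}4\rfloor\lfloor\frac{n-2}4\rfloor$. Some $m\times n$ problem has $q=2^{-\ell}$, and none has $0<q<2^{1-mn}$.*

*Proof.* See Section 4.4. ∎

**Remark (Known structure).** Like the estimator of [1], our learners are not told the structure of $A$. A learner told that $A$ is exactly a convolution achieves $1/N$, because the first column of $A$ is $h$ and its covariance is part of $\Pi G$. Knowing only that $A$ is causal is not enough. In Theorem 3.3 with $n\ge3$ and $\theta_0\ne0$, the lower bound $N^{-2/n}$ holds even over lower triangular operators (Section 4.2, Step 4).

**Remark (Two signals per operator).** Suppose each $A_k$ acts on two independent signals, with independent noises. Then $\mathbb E[y_iy'_k\mid x,x']=\sum_{j,l}\mathbb E[A_{ij}A_{kl}]\,x_jx'_l$, so all of $G$ is a smooth function of observable moments. Step 2 of Section 4.1 then gives the rate $1/N$ for every problem.

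## 4 Proofs

### 4.1 Proof of Theorem 3.2

**Step 1: The modulus.** The projection $\Pi$ preserves traces, so $\mathcal F(\delta)$ is compact and convex. Moving $G'$ towards $G$ gives the first inequality below, and testing $G'=G+\delta I/\sqrt{mn}$ gives the second:

$$\omega(\lambda\delta)\le\lambda\,\omega(\delta)\quad(\lambda\ge1),\qquad \omega(\delta)\gtrsim\delta. \tag{5}$$

By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function on $(0,1]$ is asymptotic at $0$ to $c\delta^q$, with $c>0$ and $q\in\mathbb Q$ [14, Section 3.3]. Boundedness gives $q\ge0$, and (5) gives $q\le1$.

By compactness, $\omega(\delta)\to\omega(0)$ as $\delta\to0$. Hence $q>0$ exactly when $T$ is constant on $\mathcal F(0)$. With Lemma 2.1 and (2), this proves (a).

**Step 2: Upper bound.** Let the data come from $G'\in\mathcal F(N^{-1/2})$, with moment vector $\mu'$, and put $e=\|\hat\mu-\mu'\|$. Uniformly in $G'$, we have $\mu'\to\mu$, $\mathbb Ee^2=O(N^{-1})$ and $\mathbb Ee^4=O(N^{-2})$.

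Fix a closed ball around $\mu$ on which $\psi$ is Lipschitz. The vector $\hat\mu$ falls outside it with probability $O(N^{-2})$. By truncation the excess risk is always $O(N)$, so this event contributes $O(1/N)$.

Inside the ball, all estimates are bounded, so truncation is inactive for large $N$. Minimality in (4) gives

$$\|\Pi(\hat G-G')\|\le2\|\hat H-\Pi G'\|\le Ce.$$

Thus $\hat G\in\mathcal F(Ce+N^{-1/2})$, and (5) yields

$$\|T(\hat G-G')\|\le(2+C\sqrt N e)\,\omega(N^{-1/2}).$$

The other estimates in (4) have error $O(e)$. Hence $\mathcal E_{G'}(\hat f)\lesssim e^2+(1+Ne^2)N^{-q}$, whose expectation is $O(N^{-q})$. For the plug-in signal LMMSE, the same argument leaves only the term $e^2$ and gives $O(1/N)$.

**Step 3: Close problems are hard to distinguish.** Let $G'\in\mathcal F(\delta)$, and let $V,V'\succeq\beta I$ be the two covariances of $y$ given $x$. Then $\|V'-V\|\le\delta\|x\|^2$. The symmetrized divergence of the conditional laws is

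$$\tfrac12\operatorname{tr}\big(V^{-1}(V'-V)V'^{-1}(V'-V)\big)\le\frac{\delta^2\|x\|^4}{2\beta^2}.$$

Take $\delta=N^{-1/2}\min\{1,\beta(\mathbb E\|x\|^4)^{-1/2}\}$. The training sets then have divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

**Step 4: Their estimators are separated.** By (2),

$$(L_{G'}-L_G)\,C'_{yy}=T(G'-G)-L_G\,\Phi_{G'-G}(S). \tag{6}$$

The last term is $O(\delta)$. If $q<1$, a maximizer in the definition of $\omega(\delta)$ therefore satisfies $\|L_{G'}-L_G\|\gtrsim\delta^q$.

If $q=1$, take $G'=G+\delta H/\|H\|$, with $H=I$ when $L_G=0$ and $H=G$ otherwise. The right side of (6) is then $\delta/\|H\|$ times $TI$ or $L_G(\Theta C_{xx}\Theta^\top+\beta I)$, respectively. This matrix is nonzero, so the same separation holds.

Put $\Delta=\beta\|L_{G'}-L_G\|^2/4\gtrsim N^{-q}$. By (3), no affine map has excess risk below $\Delta$ under both $G$ and $G'$. Step 3 then gives

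$$\mathbb P_G(\mathcal E_G(\hat f)\ge\Delta)+\mathbb P_{G'}(\mathcal E_{G'}(\hat f)\ge\Delta)\ge\tfrac12 .$$

So $R_N\ge\Delta/4$, which proves (b). If $\hat r<\Delta$, the reported bound fails for $G$ or for $G'$. Under $\mathbb P_G$ this has probability at most $0.1+(0.1+0.5)$, which proves (c). ∎

### 4.2 Proof of Theorem 3.3

We first set up conventions for all the remaining proofs. Orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$ preserve rank-one matrices. They therefore preserve $\mathcal K$ and leave $\omega$ unchanged.

For lower bounds on $\omega$, we use the following consequence of (5):

$$K_0\in\mathcal K\ \text{ and }\ G+K_0+C\delta I\succeq0\quad\Longrightarrow\quad\omega(\delta)\gtrsim\|TK_0\|. \tag{7}$$

For upper bounds, let $0<\delta\le1$ and let $G'\in\mathcal F(\delta)$ be arbitrary. Write $K$ for the component of $G'-G$ in $\mathcal K$. Then $G'=G+K+O(\delta)$ and $G'=O(1)$, and it suffices to bound $TK$. All estimates are uniform in $G'$.

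For fixed $X\in\ker G$ and fixed $Y$, the Cauchy–Schwarz inequality for $G'$ gives

$$K[X]=G'[X]+O(\delta),\qquad |K[X,Y]|\le\sqrt{G'[X]\,G'[Y]}+O(\delta). \tag{8}$$

Call $X\in\ker G$ *quiet* if $G'[X]=O(\delta)$. If $A_{ij}$ is deterministic, then $E_{ij}$ is quiet, since $K[E_{ij}]=0$. So (8) immediately gives the next lemma.

**Lemma 4.1.** *The coefficient of a minor in $K$ is $O(\sqrt\delta)$ if one of its corners is deterministic. It is $O(\delta)$ if two opposite corners are deterministic.*

**Lemma 4.2.** *If $d_0,\dots,d_Q>0$ satisfy $d_j\le C\sqrt{d_{j-1}d_{j+1}}$ for $0<j<Q$, then $d_j\le C^{j(Q-j)}d_0^{1-j/Q}d_Q^{j/Q}$.*

*Proof.* The sequence $\log d_j+j^2\log C$ is convex. ∎

We now prove the theorem. Reverse the order of the rows, so that $A_{ij}=h_{n-1-i-j}$ for $i+j<n$ and $A_{ij}=0$ otherwise. Since $C_{hh}$ is invertible,

$$G[X]\asymp\sum_{s<n}\Big(\sum_{i+j=s}X_{ij}\Big)^2. \tag{9}$$

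Put $\eta=\delta^{1/(2n)}$ and $\rho=\max(2,r+1)\le n$. We must show that $\omega(\delta)\asymp\eta^\rho$.

**Step 1: Lower bound.** Let $v_j=(\eta e^{\mathrm i})^j$ for $0\le j<n$, where $\mathrm i^2=-1$, and define

$$K_0[X]=|v^\top X\bar v|^2-|v^\top Xv|^2 .$$

Its entries are $(K_0)_{ij,kl}=2\eta^{i+j+k+l}\sin(i-k)\sin(j-l)$, so $K_0\in\mathcal K$.

We have $v^\top Xv=\sum_s(\eta e^{\mathrm i})^s\sum_{i+j=s}X_{ij}$. Splitting this sum at $s=n$ and using (9) gives

$$|v^\top Xv|^2\le C\big(G[X]+\eta^{2n}\|X\|^2\big).$$

Hence $G+C^{-1}K_0+\delta I\succeq0$. Take $j=1$ if $r=0$, and $j=0$ otherwise. Then

$$(TK_0)_{0j,1}=2\sin(1)\sum_{l\ge r}\eta^{1+j+l}\sin(l-j)\,\theta_l .$$

The term $l=r$ is a nonzero multiple of $\eta^\rho$ and dominates the others. By (7), $\omega(\delta)\gtrsim\eta^\rho$.

**Step 2: Propagate along the antidiagonals.** Set $E_{ij}=0$ when an index is at least $n$. The numbers $K_{ij,kl}=K[E_{ij},E_{kl}]$ keep their antisymmetries for all nonnegative indices. By (9), the matrices $B_{ij}=E_{i+1,j}-E_{i,j+1}$ lie in $\ker G$. Let

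$$d_0=1,\qquad d_s=\delta+\max_{i+j+1=s}G'[B_{ij}]\quad(s\ge1).$$

For $s\ge n$ the entries involved are deterministic, so $d_s=O(\delta)$. Every $K\in\mathcal K$ satisfies

$$K[B_{00}]=2K[E_{00},B_{01}],\qquad K[B_{i+1,j}]+K[B_{i,j+1}]=2K[B_{ij},B_{i+1,j+1}].$$

Indeed, both sides of the first identity equal $2K_{00,11}$. For $i=j=0$, both sides of the second equal $-2K_{20,11}-2K_{11,02}$, and the general case is a shift of indices.

Each $B_{ij}$ occurs on the left of one of these identities. By (8) and $G'\succeq0$, we get $d_s\lesssim\sqrt{d_{s-1}d_{s+1}}$ for $0<s<n$. Lemma 4.2 gives $d_s\lesssim\eta^{2\min(s,n)}$. Applying (8) once more,

$$|K[B_{ij},B_{kl}]|\lesssim\eta^{\min(i+j+k+l+2,\;n)}. \tag{10}$$

**Step 3: Recover every entry of $K$.** Write $\kappa(i,k;j,l)=K_{ij,kl}$, and call $i+j+k+l$ its weight. We claim that an entry of weight $\sigma$ is $O(\eta^{\min(\sigma,n)})$. Expanding gives

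$$K[B_{ij},B_{kl}]=\kappa(i{+}1,k{+}1;j,l)+\kappa(i,k;j{+}1,l{+}1)-\kappa(i{+}1,k;j,l{+}1)-\kappa(i,k{+}1;j{+}1,l),$$

and all four terms have weight $i+j+k+l+2$.

For $l=j$, the right side is $\kappa(i,k{+}1;j,j{+}1)-\kappa(i{+}1,k;j,j{+}1)$. If also $k=i$, it is $2\kappa(i,i{+}1;j,j{+}1)$. So (10) proves the claim for adjacent columns, by induction on the gap between the rows in steps of two.

For $l>j$, the identity expresses $\kappa(i{+}1,k;j,l{+}1)$ through the left side of (10) and entries with a smaller column gap. By antisymmetry, we may always take the first row index to be positive. Induction on the column gap proves the claim.

A nonzero term $K_{ij,kl}\theta_l$ has $i\neq k$, $j\ne l$ and $l\ge r$, so its weight is at least $\rho$. Therefore $\|TK\|\lesssim\eta^\rho$, which proves the theorem. ∎

**Step 4: Causal alternatives.** It remains to justify the first remark of Section 3.3. Let $H[X]=K_0[X^\circ]$, where $X^\circ$ is $X$ with its entries at $i+j\ge n$ set to zero. By (9), $G+cH\succeq0$ for a fixed $c>0$. In the original row order, this is the covariance of a lower triangular operator.

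Since $H-K_0=O(\eta^n)$, we have $\|\Pi H\|=O(\eta^n)$. For $n\ge3$ and $\theta_0\ne0$, we also have $\|TH\|\asymp\eta^2$. Steps 3 and 4 of Section 4.1, with $\eta^n$ a small multiple of $N^{-1/2}$, give the lower bound $\eta^4\asymp N^{-2/n}$.

### 4.3 Proof of Theorem 3.4

We need a lemma for the case where all random entries lie in disjoint diagonal blocks $I_s\times I_s$ of size one or two. For a block of size two, write $X^{(s)}$ for the corresponding submatrix and $\det_s[X]=\det X^{(s)}$. Let $t_s$ be the coefficient of $\det_s$ in $K$.

**Lemma 4.3.** *The form $K-\sum_st_s\det_s$ has the following properties.*

*(a) It is $O(\delta)$ on matrices supported on the blocks.*

*(b) It is $O(\sqrt\delta)$ everywhere.*

*(c) It is $O(\delta)$ everywhere under the following condition. For each block $I_s$ of size two and each index $l\notin I_s$, some quiet diagonal matrix $Z$ is invertible on $I_s$ and vanishes on the block containing $l$, if there is one.*

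*Proof.* By Lemma 4.1, minors with two opposite corners outside the blocks contribute $O(\delta)$. Any other minor has two adjacent corners in one block. Unless it is some $\det_s$, its other two corners lie outside the blocks. Such a mixed minor vanishes on matrices supported on the blocks, and its coefficient is $O(\sqrt\delta)$. This proves (a) and (b).

Up to transposition, a mixed minor has rows $\{i,k\}=I_s$ and columns $\{i,l\}$ with $l\notin I_s$. With $Z$ as in (c), inequality (8) gives

$$\sum_pZ_{pp}K_{pp,kl}=K[Z,E_{kl}]=O(\delta).$$

The terms $p=k$ and $p=l$ vanish. For any other $p\notin I_s$ with $Z_{pp}\ne0$, the corners $(p,l)$ and $(k,p)$ are deterministic, so the term is $O(\delta)$. Only $p=i$ remains, and $K_{ii,kl}=O(\delta)$. ∎

**Invertible covariance.** Choose a minor $K_0$ with $TK_0\neq0$. For small $c>0$ we have $G+cK_0\succeq0$. Hence $\omega(0)>0$ and $q=0$.

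**Shared singular vectors.** After a change of bases, all blocks have size one. Lemma 4.3(c) gives $K=O(\delta)$, so $q=1$.

**Periodic convolution.** In the real Fourier basis, circulant matrices are block diagonal. Each $F_s$ gives a block of size two, and the remaining blocks have size one. On $F_s$, convolution with $g$ acts as $\begin{pmatrix}u&-w\\w&u\end{pmatrix}$, with determinant $|\hat g_s|^2$.

The matrix $Z_s$, equal to $\operatorname{diag}(1,-1)$ on block $s$ and zero elsewhere, is orthogonal to all circulants. It thus lies in $\ker G$. Since $K[Z_s]=-t_s$, (8) gives $t_s\le C\delta$ for all $s$.

If $s$ is not free, some $g\in\ker C_{hh}$ has $\hat g_s\ne0$. Its circulant lies in $\ker G$, because its inner product with $A$ is $n\langle h,g\rangle$. By (8) and Lemma 4.3(a),

$$\sum_{s'}t_{s'}|\hat g_{s'}|^2\ge-C\delta .$$

Hence $t_s=O(\delta)$, and $Z_s$ is quiet.

If no frequency is free, Lemma 4.3(c) now gives $q=1$. If $\theta$ is orthogonal to every free $F_s$, Lemma 4.3(b) gives $\omega(\delta)\lesssim\sqrt\delta$.

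Finally, let $s$ be free. Split $X^{(s)}=X_++X_-$, where $X_+$ is a scaled rotation and $X_-$ is symmetric and traceless. The scaled rotations on block $s$ lie in the range of $G$, so $G[X]\ge c\|X_+\|^2$ for some $c>0$. Since $2\det X^{(s)}=\|X_+\|^2-\|X_-\|^2$,

$$G[X]-c\det X^{(s)}\ge\tfrac c2\|X^{(s)}\|^2.$$

If $\theta\not\perp F_s$, this gives $\omega(0)>0$ and $q=0$.

Otherwise, write $I_s=\{i,k\}$, choose $l$ with $\theta_l\ne0$, and let $M[X]=X_{ii}X_{kl}-X_{il}X_{ki}$. Since $|M[X]|\le\|X^{(s)}\|\|X\|$,

$$G-c\,{\det}_s+\sqrt{c\delta}\,M+\delta I\succeq0 .$$

Here $T\det_s=0$ and $TM\neq0$, so (7) gives $\omega(\delta)\gtrsim\sqrt\delta$. ∎

### 4.4 Proof of Theorem 3.5

Both constructions have the same form. Let $\mathcal B$ be the space of matrices supported on a family of disjoint $2\times2$ submatrices $X^{(s)}$. We choose a subspace $\mathcal S\subset\mathcal B$ and let $G$ be the orthogonal projector onto $\mathcal B\cap\mathcal S^\perp$.

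**Lemma 4.4.** *Suppose that $|w_s|\le1$ and that, for all $X\in\mathcal S$,*

$$\sum_s\Big(w_s\det X^{(s)}-\tfrac12w_s^2\|X^{(s)}\|^2\Big)\ge-C\delta\|X\|^2 .$$

*Then $G+\sum_sw_s\det_s+C\delta I\succeq0$.*

*Proof.* It suffices to test $X+Y$ with $X\in\mathcal S$ and $Y\in\mathcal B\cap\mathcal S^\perp$. For $2\times2$ matrices, $|\det(P+R)-\det P|\le\|P\|\|R\|+\frac12\|R\|^2$. Therefore

$$w_s\det(X+Y)^{(s)}\ge w_s\det X^{(s)}-\tfrac12w_s^2\|X^{(s)}\|^2-\|Y^{(s)}\|^2 .$$

Sum over $s$, and use $G[X+Y]=\|Y\|^2$ and $\|X\|\le\|X+Y\|$. ∎

#### Proof of (a)

Theorem 3.4 gives the exponents $0$ and $1$. Theorem 3.3, with $r=2p-1$, gives every fraction $p/n\in(0,\frac12]$. It remains to obtain $q=\frac{Q+p}{2Q}$ for integers $0<p<Q$.

Take $m=n=6Q$, with diagonal blocks indexed by $(j,b)$, where $0\le j<Q$ and $b\in\mathbb Z/3\mathbb Z$. The space $\mathcal S$ has free parameters $\xi_0,\dots,\xi_Q$ and $\zeta_{j,b}$. With $\xi_{-1}=0$, its elements have blocks

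$$X^{(j,b)}=\operatorname{diag}(\zeta_{j,b}+\zeta_{j,b+1},\ \zeta_{j,b}-\zeta_{j,b+1})+W_{j,b},$$

$$W_{j,0}=\begin{pmatrix}0&\xi_j\\-\xi_j&0\end{pmatrix},\qquad W_{j,1}=\begin{pmatrix}0&\xi_{j-1}\\\xi_{j+1}&0\end{pmatrix},\qquad W_{j,2}=0 .$$

Let $\theta$ be a coordinate vector of block $(p,0)$. Write $X_j$ and $Z_{j,b}$ for the matrices that multiply $\xi_j$ and $\zeta_{j,b}$.

**Upper bound.** By Lemma 4.3(a), up to $O(\delta)$ the form $K$ on $\mathcal S$ is

$$\sum_{j,b}(t_{j,b}-t_{j,b-1})\,\zeta_{j,b}^2+\sum_{j<Q}\big(t_{j,0}\,\xi_j^2-t_{j,1}\,\xi_{j-1}\xi_{j+1}\big). \tag{11}$$

For each $j$, the three differences $t_{j,b}-t_{j,b-1}$ are at least $-C\delta$ by (8), and they sum to zero. So they are all $O(\delta)$, and every $Z_{j,b}$ is quiet.

The diagonal matrices $Z_{j,b}$ and $Z_{j,b+1}$ are both invertible on block $(j,b)$, and their supports share no other block. Lemma 4.3(c) therefore applies and gives

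$$\|TK\|\lesssim|t_{p,0}|+\delta .$$

Put $d_j=\delta+G'[X_j]$. By (8) and (11), $d_j=t_{j,0}+O(\delta)$ for $j<Q$, and $d_Q=O(\delta)$. Applying (8) to $Z_{0,0}$ and the identity of block $(0,0)$ gives $t_{0,0}=O(\sqrt\delta)$. Hence $d_0=O(\sqrt\delta)$.

For $0<j<Q$, we have $K[X_{j-1},X_{j+1}]=-\frac12t_{j,1}+O(\delta)$. So (8) gives $d_j\lesssim\sqrt{d_{j-1}d_{j+1}}$. Lemma 4.2 yields $d_p\lesssim\delta^q$, and thus $\omega(\delta)\lesssim\delta^q$.

**Lower bound.** Let $w_j=\delta^{(Q+j)/(2Q)}$ for $0\le j\le Q$, and give the weight $w_j$ to all three blocks $(j,b)$. The $\zeta$ terms then cancel, as in (11). For $0<j<Q$,

$$w_j|\xi_{j-1}\xi_{j+1}|\le\tfrac12\big(w_{j-1}\xi_{j-1}^2+w_{j+1}\xi_{j+1}^2\big).$$

So the $\xi$ terms sum to at least $-w_Q\xi_Q^2\ge-\delta\|X\|^2$. Since also $w_j^2\le\delta$, Lemma 4.4 and (7) give $\omega(\delta)\gtrsim w_p=\delta^q$. ∎

#### Proof of (b)

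**No smaller exponent.** We use Sturm's error bound [11, Theorem 3.3 and Lemma 3.6], as restated in [12, Section 1]. Let $\mathcal A$ be an affine space of symmetric $d\times d$ matrices that meets the positive semidefinite cone. In any bounded set, a positive semidefinite matrix within distance $\delta\le1$ of $\mathcal A$ is within $O(\delta^{2^{1-d}})$ of the intersection.

Apply this with $\mathcal A=G+\mathcal K$ and $d=mn$. The intersection is $\mathcal F(0)$, on which $T$ is constant when $q>0$. Hence $q\ge2^{1-mn}$.

**Construction.** Let $m'=\lfloor\frac{m-2}4\rfloor$ and $n'=\lfloor\frac{n-2}4\rfloor$. Choose three submatrices with disjoint rows and disjoint columns, of sizes $2m'\times2n'$, $2m'\times2n'$ and $2\times2$. Cut them into $\ell$ tiles of size $2\times2$. Number the tiles so that $1,\dots,\ell-1$ alternate between the first two submatrices, and tile $\ell$ is the third.

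Let $\mathcal S$ consist of the matrices with tiles

$$X^{(j)}=\begin{pmatrix}\xi_j&0\\\xi_{j-1}&\xi_j\end{pmatrix},\qquad \xi_0,\dots,\xi_\ell\in\mathbb R .$$

Let $\theta$ be a coordinate vector for a column of tile $\ell$. As before, $X_j$ is the matrix that multiplies $\xi_j$, $t_j$ is the coefficient of $\det X^{(j)}$ in $K$, and $d_j=\delta+G'[X_j]$.

**Upper bound.** Two consecutive tiles span a $4\times4$ submatrix whose other entries are deterministic. Lemma 4.3(a) therefore applies within that submatrix. It gives $d_0=O(\delta)$ and, for $j\ge1$,

$$d_j=t_j+O(\delta),\qquad K[X_{j-1},Y_j]=-\tfrac12t_j+O(\delta),$$

where $Y_j$ is the upper right matrix unit of tile $j$. By (8), $d_j\lesssim\sqrt{d_{j-1}}$, and so $|t_\ell|\lesssim\delta^{2^{-\ell}}$.

Every other minor that involves the column of $\theta$ has a deterministic corner. By Lemma 4.1 it contributes $O(\sqrt\delta)$. Thus $\omega(\delta)\lesssim\delta^{2^{-\ell}}$.

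**Lower bound.** Take $w_j=\frac12\delta^{2^{-j}}$ for $0\le j\le\ell$, so that $w_j\le\frac12$ and $w_j^2=\frac12w_{j-1}$. The sum in Lemma 4.4 is at least

$$\sum_{j=1}^{\ell}\Big(\tfrac12w_j\xi_j^2-\tfrac14w_{j-1}\xi_{j-1}^2\Big)\ge-\tfrac14w_0\xi_0^2\ge-\delta\|X\|^2 .$$

By Lemma 4.4 and (7), $\omega(\delta)\gtrsim\delta^{2^{-\ell}}$. ∎

## 5 Conclusions and Outlook

The two LMMSE estimators of a blind inverse problem have similar formulas but very different sample complexities. The signal estimator is learned from pairs at rate $1/N$. For the operator, the pairs hide all $2\times2$ minors from the covariance, and positivity restores them only at a rate $N^{-q}$. The exponent can be any rational number in $[0,1]$, and it is generically $1/n$ for causal deconvolution. Recording two signals through each operator removes the obstruction.

Our rates are sharp in $N$ for each fixed problem, but we have not tracked how the constants depend on the dimension or the noise. Two further questions are the exact exponent of causal deconvolution when causality is known in advance, and the corresponding rates for nonlinear operator estimators.
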